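# Adaptive ramp metering with bounded on-ramps: a decentralized set-membership rule is minimax optimal for keeping free flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramp metering must protect the mainline from breakdown without overfilling the on-ramps. This paper determines how much throughput can be guaranteed under both constraints when capacities are unknown and demand varies with time. We consider initially empty networks with linear free-flow dynamics and metered entries. A demand has load $\rho$ if a planner with full foresight can serve it using ramp storage $b$, metering rates in a given range, and a fraction $\rho$ of every capacity. The controller has storage $B\ge b$ and must never overload a cell.

We introduce a rule in which each ramp forms the set of planner schedules consistent with its own arrivals, and meters at the smallest weighted average over this set. The rule uses no traffic model, mainline measurement or communication. We prove that it is exactly optimal in the worst case over networks. No deterministic causal controller guarantees a larger load, even if it is centralized, measures the full state, and knows every parameter except the capacities.

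We then evaluate the optimal load. Let $\Gamma$ be the ratio of the largest to the smallest planner rate, and let $b$ hold at least one time step of peak flow. If $B/b=\Gamma^\gamma$, where $\gamma>0$ and $1/\gamma$ is not an integer, the optimal load tends to $1/\lceil1/\gamma\rceil$ as $\Gamma\to\infty$. The same limit constrains all controllers without downstream information on suitable freeway stretches, even when every parameter is known.

## 1 Introduction

Ramp metering keeps a freeway in free flow by storing vehicles on the on-ramps. Free flow matters because a congested cell discharges below its capacity. Two facts make the task difficult: the capacities are not known, and the on-ramps are short.

Li and Savla [1] addressed the first difficulty. They considered a freeway stretch with unknown parameters, constant demand and unbounded on-ramps, and showed that a set-membership predictive controller attains maximal throughput with almost no mainline measurements. Once the mainline is uncongested, their controller releases at each ramp the demand it has just observed. No capacity has to be identified, because a demand that is assumed feasible is itself evidence of what the road can carry. They leave open time-varying demand, bounded on-ramps, general networks, and whether the controller can be spatially sparse.

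With varying demand and finite storage, this evidence becomes ambiguous. A planner who knows the future may be able to serve a surge at one ramp only by holding vehicles at other ramps. A controller that copies the arrivals then overloads the mainline, while one that smooths them for too long overfills the ramp. One would expect the best compromise to require coordination and mainline feedback.

Our main contribution is an exact solution of this problem in the worst case over networks, and the solution requires neither. We apply set-membership estimation to the *schedule of the planner*, instead of to the state or the parameters. The resulting set-membership averaging (Set-Avg) controller acts at each ramp on that ramp's arrivals alone. We measure throughput by the largest load at which a controller keeps an initially empty network in free flow and respects the ramp limits at all times.

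Specifically, for linear free-flow dynamics, metered entries and deterministic controllers, we prove the following.

1. **Optimality.** There is a number $\rho^*$, defined by a convex problem for a single ramp, such that Set-Avg handles load $\rho^*$ on every network. For each larger load there is a network on which every causal controller fails if it does not know the capacities, even under centralized full-state feedback (Theorem 1).
2. **The value of storage.** We bound $\rho^*$ from both sides in terms of the storage ratio $S=B/b$ and the rate ratio $\Gamma$, provided that $b$ holds one step of peak flow. For large $\Gamma$, the throughput climbs through the values $\dots,\frac13,\frac12,1$ as $S$ passes $\dots,\Gamma^{1/3},\Gamma^{1/2},\Gamma$. Beyond that point the loss is of order $\Gamma/S$ (Theorem 2 and Corollary 1).
3. **Freeway stretches.** The same steps limit throughput on stretches with at most $\Gamma$ cells. They apply to controllers that know all parameters but lack downstream information. When $b$ is large, they also apply to centralized controllers that do not know the capacities (Theorem 3).

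Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 defines the controller, Section 5 states its properties, and Section 6 gives examples. Section 7 concludes. The proofs are in the Appendix.

We write $[n_1:n_2]=\{n_1,\dots,n_2\}$ and $[n]=[1:n]$. Inequalities and minima of vectors are componentwise. Sequences are indexed by $\mathbb Z$, and $*$ denotes convolution. Arrivals and releases are zero at negative times.

## 2 Literature Review

### 2.1 Constrained adaptive control and online scheduling

Set-membership adaptive control enforces constraints for all models consistent with the data, e.g., see [2]. Limits on what a safe controller can learn are studied in [3]. In our problem, free-flow trajectories do not depend on the capacities, so the useful information comes from the feasibility of the demand.

Several ideas that we use come from online scheduling. Spreading each job uniformly until its deadline is the average-rate rule of Yao, Demers and Shenker [4]. Bansal, Kimbrel and Pruhs [5] run a single processor at a multiple of a speed that past arrivals force on every offline schedule. Their rule is the closest antecedent of Set-Avg. The new issue here is that many ramps must do this separately, while sharing bottlenecks that they do not know.

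Comparing online with offline storage is the buffer minimization problem [6,7]. For $I$ queues at one server of known rate, serving the longest queue needs only $O(\log I)$ times the offline storage [7]. This rule needs central coordination and a known capacity. Our lower bounds use nested groups of queues, as is common in that literature. Our use of duality is similar in spirit to optimal oblivious routing [8], and the service inequalities below are standard in network calculus [9].

### 2.2 Ramp metering

ALINEA [10] is the standard local feedback law, and limited ramp storage is a main motivation for coordinating such laws [11]. Queue-constrained optimal metering with known parameters and demand is treated in [12]. Conditions under which a distributed non-predictive law is optimal in a monotone model are given in [13]. Throughput guarantees with unbounded on-ramps appear in [1] for the cell transmission model (CTM) and in [14] for a microscopic model. Online estimation of the critical set-point is studied in [15]. We are not aware of an earlier characterization of the throughput achievable with bounded on-ramps and unknown capacities.

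## 3 Problem formulation

### 3.1 Traffic flow dynamics

A *network* has $N$ mainline cells and $I$ metered on-ramps, and is described by three matrices.

- $\mathbf V$ is diagonal and contains the free-flow speeds $v_j\in(0,1]$.
- $\mathbf R\ge0$ contains the turning ratios. Its column sums are at most one and its spectral radius is less than one.
- $\mathbf E\in\{0,1\}^{N\times I}$ assigns each on-ramp to one cell.

Merges, diverges and cycles are allowed. The capacity vector $C\in\mathbb R_{>0}^N$ is specified separately.

Let $x^m(t)$ and $x^r(t)$ be the numbers of vehicles in the cells and on the ramps, with $x^m(0)=0$ and $x^r(0)=0$. In step $t$, the arrivals $\lambda(t)\ge0$ are counted and then the metering rates $u(t)\ge0$ are chosen. The ramp releases and the inflows offered to the cells are

$$f(t)=\min\{u(t),\,x^r(t)+\lambda(t)\},\qquad g(t)=\mathbf{RV}x^m(t)+\mathbf Ef(t).$$

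The network is in *free flow* at time $t$ if $g(t)\le C$.

**Assumption 1.** If the network is in free flow at times $0,\dots,t$, then

$$x^m(t+1)=(\mathbf I-\mathbf V)x^m(t)+g(t),\qquad x^r(t+1)=x^r(t)+\lambda(t)-f(t). \tag{1}$$

This assumption is in force throughout. We assume nothing about congested traffic.

**Remark 1.** The CTM with capacity drop in [1] satisfies Assumption 1 whenever $w_j(x_j^{\rm jam}-C_j/v_j)\ge C_j$ for all $j$, where $w_j$ is the wave speed and $x_j^{\rm jam}$ the jam density. Indeed, (1) and $g\le C$ keep $x^m_j\le C_j/v_j$, so that neither the supply nor the capacity drop restricts any flow. Our impossibility results use $v_j=1$. In that case, if the jam densities are large, violating $g\le C$ puts a cell above its critical density and triggers the capacity drop.

If free flow has held before time $t$, then (1) gives

$$g(t)=(\mathbf G*f)(t), \tag{2}$$

where $\mathbf G(0)=\mathbf E$, $\mathbf G(j)=\mathbf{RV}(\mathbf I-\mathbf V+\mathbf{RV})^{j-1}\mathbf E$ for $j\ge1$, and $\mathbf G(j)=0$ for $j<0$. These matrices are nonnegative, do not depend on $C$, and sum to $(\mathbf I-\mathbf R)^{-1}\mathbf E$.

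### 3.2 Bounded on-ramps and load

For a single ramp, we say that a rate sequence $r$ *serves $\lambda$ within $(b,d)$* if

$$\sum_{t=t_1}^{t_2}\lambda(t)\le b+\sum_{t=t_1}^{t_2+d}r(t)\qquad\text{for all }0\le t_1\le t_2. \tag{3}$$

This means that, under metering rates $r$, at most $b$ of the vehicles that have arrived by any time $t$ are still queued after step $t+d$ (Lemma 2). Thus $d=0$ describes a storage limit, and $b=0$ a waiting-time limit.

Fix rates $0<\underline r\le\bar r$, numbers $0\le b\le B$, and integers $0\le d\le D$. The planner is held to $(b,d)$ and the controller to $(B,D)$. Put

$$\Gamma:=\bar r/\underline r,\qquad S:=B/b\quad(\text{if }b>0).$$

A *schedule* for a single-ramp demand $\lambda$ is a sequence $r:\mathbb Z\to[\underline r,\bar r]$ that equals $\underline r$ at negative times and serves $\lambda$ within $(b,d)$. The floor $\underline r$ is a minimum metering rate, for which the planner always reserves room on the mainline.

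A network demand has *load at most $\rho$* if there are schedules $r_i$ for $\lambda_i$, $i\in[I]$, such that

$$(\mathbf G*r)(t)\le\rho\,C\qquad\text{for all }t. \tag{4}$$

The schedules may depend on the capacities and on the entire future.

**Remark 2.** A constant demand with entries in $[\underline r,\bar r]$ has load at most one if $(\mathbf I-\mathbf R)^{-1}\mathbf E\lambda\le C$. This is the demand condition of [1].

### 3.3 Adaptive control

A *controller* is a deterministic rule that computes $u(t)$ from the histories of $x^m$, $x^r$ and $\lambda$ up to time $t$. It may depend on the network, the ramp limits and $\rho$, but not on $C$.

A trajectory is *safe* if the network is always in free flow and each $u_i$ serves $\lambda_i$ within $(B,D)$. A controller is *safe at load $\rho$* on a network if its trajectory is safe for every capacity vector and every demand of load at most $\rho$. We seek the largest load at which every network has a safe controller.

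## 4 The Set-Avg controller

### 4.1 General framework

Consider one ramp whose demand $\lambda$ has a schedule. Let $\mathcal R(t;\lambda)$ be the set of schedules for the demand that equals $\lambda$ up to time $t$ and vanishes afterwards. This set is known at time $t$ and contains every schedule for $\lambda$. It is therefore a set-membership estimate of what the planner is doing.

Only the constraints (3) with $t_2\le t$ matter for $\mathcal R(t;\lambda)$. Hence its restriction to the times $[0:t+d]$ is a polytope. Each point of this polytope, extended by the value $\underline r$, belongs to $\mathcal R(t;\lambda)$.

A *kernel* is a nonnegative sequence $\mu=(\mu_j)_{j\ge-d}$ of finite mass $|\mu|=\sum_j\mu_j$. Define

$$\kappa_\mu(t;\lambda):=\min_{r\in\mathcal R(t;\lambda)}\ \sum_{j\ge-d}\mu_j\,r(t-j). \tag{5}$$

This is a finite linear program. The Set-Avg controller uses the same kernel at all ramps:

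$$u_i(t)=\kappa_\mu(t;\lambda_i),\qquad i\in[I]. \tag{6}$$

### 4.2 Admissible kernels

A kernel is *admissible* if $\kappa_\mu(\cdot\,;\lambda)$ serves $\lambda$ within $(B,D)$ for every single-ramp demand $\lambda$ that has a schedule. Define

$$s^*:=\min\{|\mu|:\mu\text{ is admissible}\},\qquad \rho^*:=1/s^*. \tag{7}$$

Problem (7) involves no network. It is convex because (5) is concave in $\mu$, and its minimum is attained (Lemma 3). A kernel of mass $\Gamma$ gives $\kappa_\mu\ge\bar r$ and is therefore admissible. The demand $\lambda\equiv\underline r$ forces $|\mu|\ge1$. Hence $1\le s^*\le\Gamma$.

**Remark 3.** If $b=d=0$, a unit mass at lag zero is optimal, and (6) releases the arrivals as they come. Apart from a one-step measurement delay, this is the local controller of [1].

### 4.3 An explicit control law

Let $A(t;W):=\sum_{j=0}^{W-1}\lambda(t-j)$. If $d=0$, every $r\in\mathcal R(t;\lambda)$ satisfies

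$$\sum_{j=0}^{W-1}r(t-j)\ge\max\{A(t;W)-b,\ W\underline r\}. \tag{8}$$

Given an integer $k\ge1$ and $\varepsilon\in(0,1]$, this suggests using at each ramp the law

$$u(t)=(1+\varepsilon)\sum_{\ell=1}^k\max\left\{\frac{A(t;W_\ell)-b}{W_\ell},\ \underline r\right\},\qquad W_\ell:=\lceil\Gamma^{1/k}\rceil^{\ell}\left\lceil\frac{b}{\varepsilon\bar r}\right\rceil. \tag{9}$$

It requires $k$ moving sums and no optimization.

## 5 Properties of the Set-Avg controller

### 5.1 Guaranteed free flow

**Lemma 1.** Let the demand have load at most $\rho$, and let $\mu$ be a kernel with $\rho|\mu|\le1$. Any metering rates with $0\le u_i(t)\le\kappa_\mu(t;\lambda_i)$ keep the network in free flow at all times.

The reason is that all ramps stay below the same average of time shifts of the planner's schedule, although none of them knows this schedule.

### 5.2 Optimality

Our main result is that no use of feedback or coordination improves on this guarantee over all networks.

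**Theorem 1.** For $\rho>0$, the following are equivalent.

1. $\rho\le\rho^*$.
2. There is a kernel for which the Set-Avg controller (6) is safe at load $\rho$ on every network.
3. Every network has a controller that is safe at load $\rho$.

In statement 3, the controller may be designed for the given network, and may use all states and arrivals. Only the capacities and the future are hidden from it. The proof extracts a kernel from such a controller by a minimax argument.

### 5.3 Throughput and storage

We next evaluate $s^*=1/\rho^*$ for storage limits.

**Theorem 2.** Let $d=D=0$ and $b\ge\bar r$. Let $k\ge1$ be an integer and $\varepsilon\in(0,1]$.

(a) If $S\ge2k(1+1/\varepsilon)\lceil\Gamma^{1/k}\rceil$, then $s^*\le(1+\varepsilon)k$. Moreover, the law (9) is safe at load $1/((1+\varepsilon)k)$ on every network.

(b) If $(k+1)\lceil2S/\varepsilon\rceil^k\le\varepsilon\Gamma$, then
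$$s^*\ge\frac{(1-\varepsilon)^2}{1+2\varepsilon}\,(k+1).$$

(c) If $\Gamma\ge8$ and $S\ge8\Gamma$, then
$$1+\frac{\Gamma}{40S}\le s^*\le1+\frac{8\Gamma}{S}.$$

(d) If $k\le S<k+1$ and $b\ge\Gamma^{1/k}\bar r$, then
$$\frac{k+1-S}{2k+1}\,\Gamma^{1/k}\le s^*\le2\,\Gamma^{1/k}\big(1+\ln\lceil2kb/\underline r\rceil\big).$$

**Corollary 1.** Let $d=D=0$, $b\ge\bar r$ and $S=\Gamma^\gamma$, where $\gamma>0$ is fixed and $1/\gamma$ is not an integer. Then

$$\lim_{\Gamma\to\infty}\rho^*=\frac1{\lceil1/\gamma\rceil}.$$

**Remark 4.** Capacity and storage play nearly symmetric roles. By (a) and (b), a capacity factor slightly above $k$ costs a storage factor of order $\Gamma^{1/k}$. By (d), a storage factor $k$ costs a capacity factor of order $\Gamma^{1/k}$, up to a logarithm. Part (c) gives the rate at which maximal throughput is recovered as the on-ramps become unbounded.

Waiting-time limits have a simpler answer.

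**Proposition 1.** If $b=B=0$, then

$$\frac{D+1}{D+d+1}\le\rho^*\le\frac{D+1}{D+d+1}+\frac{D+1}{\Gamma}.$$

The moving average $u(t)=A(t;D+1)/(D+1)$, used at each ramp, is safe on every network at the load on the left.

Li and Savla suggest a moving average for time-varying demand and test it in simulation. By Theorem 1 and Proposition 1, a moving average is minimax optimal for waiting-time limits as $\Gamma\to\infty$.

### 5.4 Freeway stretches

The network in the proof of Theorem 1 is large and has many diverges. The steps in Corollary 1 already occur in the topology of [1]. A *stretch* is a line of cells with one on-ramp per cell and turning ratios in $(0,1)$.

**Theorem 3.** Let $d=D=0$ and $b\ge\bar r$. Let $k\ge1$ be an integer and $\varepsilon\in(0,1)$. Suppose that

$$(k+1)\lceil2S/\varepsilon\rceil^k\le\varepsilon\Gamma,\qquad \rho>\frac{1+2\varepsilon}{(1-\varepsilon)^2(k+1)}.$$

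(a) There is a stretch with at most $\Gamma$ cells and fixed capacities for which the following holds. Let a deterministic causal rule know all parameters, including the capacities, but compute each $u_i$ only from data at cells and ramps $1,\dots,i$. Then its trajectory is unsafe for some demand of load at most $\rho$.

(b) If also $b\ge k\Gamma\bar r$, there is a stretch with at most $\Gamma$ cells on which no controller is safe at load $\rho$.

**Remark 5.** Part (a) covers ALINEA with a detector in the merge cell, combined with any local queue management. In part (b), the capacities take only two values, whose ratio is at most $k+1$. All that the controller lacks is whether and where the smaller value occurs.

## 6 Examples

**Example 1.** Take time steps of ten seconds, $b=B=0$, $d=6$ and $D=23$. Suppose that a planner could serve the demand with waits of at most one minute, using 80% of each capacity. By Proposition 1, metering each ramp at its mean arrival rate over the last four minutes keeps any network in free flow, and no vehicle waits longer than four minutes.

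**Example 2.** The step at $1/2$ has a simple cause. Let $m$ upstream ramps each receive $\bar r/m$ vehicles per step. A downstream ramp then receives $\bar r$ vehicles per step for about $mb/\bar r$ steps. The planner pauses the upstream ramps during the surge, stores about $b$ vehicles on each, and needs capacity of about $\bar r$. Upstream meters that do not see the surge keep releasing. If $m$ is much larger than $S$, the downstream ramp cannot store the surge, and the mainline must carry about $2\bar r$. The proof of Theorem 3 nests this construction.

## 7 Conclusion and Future Work

For initially empty networks with linear free-flow dynamics, metered entries and unknown capacities, we characterized the load that can be guaranteed with bounded on-ramps. In the worst case over networks, an optimal controller is fully decentralized and uses no mainline measurements. Positivity and time invariance give the guarantee, and duality shows that it cannot be improved.

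Several questions remain. On a particular network, a tailored controller may do better than $\rho^*$. We have not treated recovery from congestion, learning through deliberate breakdowns, unmetered entries, or curved free-flow branches. The constants in Theorem 2 are not optimized, and solving (7) numerically for moderate $\Gamma$ would be useful in practice.

## 8 Appendix

### 8.1 Technical Results

For one ramp, let $\Lambda(t)$ and $F(t)$ be the cumulative arrivals and releases through step $t$.

**Lemma 2.** Under the ramp dynamics in (1), the following are equivalent:

(i) $u$ serves $\lambda$ within $(B,D)$;

(ii) $F(t+D)\ge\Lambda(t)-B$ for all $t\ge0$;

(iii) $f$ serves $\lambda$ within $(B,D)$.

*Proof.* Iterating $F(t)=\min\{F(t-1)+u(t),\Lambda(t)\}$ gives

$$F(t+D)=\min_{0\le t_1\le t+D+1}\Big\{\Lambda(t_1-1)+\sum_{\tau=t_1}^{t+D}u(\tau)\Big\}.$$

The terms with $t_1>t$ are at least $\Lambda(t)$. Under (i), the other terms are at least $\Lambda(t)-B$, which gives (ii). Combining (ii) with $F(t_1-1)\le\Lambda(t_1-1)$ gives (iii). Finally, (iii) implies (i) because $f\le u$. ∎

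The set $\mathcal M_s$ of kernels of mass at most $s$ is convex, and is compact under coordinatewise convergence. For $\mu\in\mathcal M_s$, define

$$\kappa^s_\mu(t;\lambda):=s\underline r+\min_{r\in\mathcal R(t;\lambda)}\sum_{j=-d}^{t}\mu_j\big(r(t-j)-\underline r\big).$$

This is a continuous function of $s$ and finitely many coordinates of $\mu$. As a function of $\mu$, it is concave, nondecreasing, and $\bar r$-Lipschitz in the $\ell_1$ norm. It equals $\kappa_\mu(t;\lambda)$ when $|\mu|=s$.

A *test* is a triple $p=(\lambda^p,t_1,t_2)$, where $\lambda^p$ is a single-ramp demand with a schedule and $0\le t_1\le t_2$. Its shortfall is

$$\Delta_p^s(\mu):=\sum_{t=t_1}^{t_2}\lambda^p(t)-B-\sum_{t=t_1}^{t_2+D}\kappa_\mu^s(t;\lambda^p).$$

**Lemma 3.** The minimum in (7) is attained. If $0<s<s^*$, there are a finite set $\mathcal P$ of tests and $\delta>0$ such that

$$\max_{p\in\mathcal P}\Delta_p^s(\mu)\ge\delta\qquad\text{for all }\mu\in\mathcal M_s. \tag{10}$$

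*Proof.* Suppose that $\mu\in\mathcal M_s$ satisfies $\Delta_p^s(\mu)\le0$ for all tests. Adding mass $s-|\mu|$ at lag zero then gives an admissible kernel of mass $s$, by monotonicity.

Take admissible kernels whose masses tend to the infimum $s^*$. A subsequence converges coordinatewise to some $\mu\in\mathcal M_{s^*}$. By continuity, $\Delta_p^{s^*}(\mu)\le0$ for every test. Hence the infimum is attained.

If $s<s^*$, the first observation shows that the open sets $\{\Delta_p^s>0\}$ cover $\mathcal M_s$. Let $\mathcal P$ index a finite subcover. The function $\max_{p\in\mathcal P}\Delta_p^s$ is continuous and positive on a compact set, so it has a positive minimum. ∎

### 8.2 Proof of Lemma 1

Let $r$ satisfy (4). Since $r_i\in\mathcal R(t;\lambda_i)$ for all $t\ge0$, we have $f\le u\le\mu*r$ at these times. The inequality $f\le\mu*r$ also holds at negative times. If the network has been in free flow before time $t$, then (2) and nonnegativity give

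$$g(t)\le\big(\mathbf G*(\mu*r)\big)(t)=\sum_j\mu_j\,(\mathbf G*r)(t-j)\le|\mu|\rho\,C\le C.$$

The claim follows by induction on $t$. ∎

### 8.3 Proof of Theorem 1

Statement 1 implies statement 2 by Lemma 1, applied to an admissible kernel of mass $s^*$. Statement 2 clearly implies statement 3. It remains to show that statement 3 fails when $\rho>\rho^*$.

Choose $s$ with $1/\rho<s<s^*$, and take $\mathcal P$ and $\delta$ from Lemma 3. Let $L$ be the largest value of $t_2+D$ among the tests in $\mathcal P$. Choose positive integers $H$ and $M$ such that, with $I:=|\mathcal P|H$,

$$2s\bar rL(L+1)<\delta H,\qquad \rho^{-1}(1+I\Gamma/M)\le s.$$

*Step 1: the network.* There is one ramp for each pair $i=(p,h)\in\mathcal P\times[0:H-1]$. Each ramp feeds its own first-layer cell. There is also a second-layer cell for each nonzero integer vector $a\in[0:M]^I$.

The turning ratio from first-layer cell $i$ to cell $a$ is $\eta a_i$, where $\eta:=M^{-1}(M+1)^{-I}$. All remaining flow exits, and all speeds equal one. In free flow,

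$$g_a(t+1)=\eta\,a^Tf(t). \tag{11}$$

Suppose that a controller is safe at load $\rho$ on this network. In the *base scenario*, ramp $i=(p,h)$ receives $\lambda_i(t)=\lambda^p(t-h)$. The capacities are so large that the constant rates $\bar r$ satisfy (4). A delayed schedule is a schedule for the delayed demand, so this scenario has load at most $\rho$. Let $f$ denote its releases.

*Step 2: scenarios that the controller cannot exclude.* Fix a time $t\ge0$, a second-layer cell $a$, and schedules $r_i\in\mathcal R(t;\lambda_i)$ that equal $\underline r$ after time $t+d$. Modify the base scenario by deleting all arrivals after time $t$ and setting

$$C_a:=\frac\eta\rho\max_{\tau\in[0:t+d]}a^Tr(\tau).$$

The schedules $r_i$ show that the modified scenario has load at most $\rho$.

Both trajectories are safe, so both obey (1), which does not involve the capacities. Their arrivals agree through time $t$. By induction, so do their states and releases. Free flow in the modified scenario and (11) now give

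$$a^Tf(t)\le\rho^{-1}\max_{\tau\in[0:t+d]}a^Tr(\tau). \tag{12}$$

For a probability vector $\pi\in\mathbb R^I$, apply (12) with $a=\lceil M\pi\rceil$. Since $M\pi\le a\le M\pi+\mathbf 1$ and $\pi^Tr(\tau)\ge\underline r$, we obtain

$$\pi^Tf(t)\le\rho^{-1}\Big(\max_\tau\pi^Tr(\tau)+\frac{I\bar r}{M}\Big)\le s\max_{\tau\in[0:t+d]}\pi^Tr(\tau). \tag{13}$$

*Step 3: a common kernel at each time.* Fix $t$ and consider the following finite matrix game. A row is a pair $(i,w)$, where $w$ is a vertex of the polytope obtained by restricting $\mathcal R(t;\lambda_i)$ to $[0:t+d]$. A column is a time $\tau\in[0:t+d]$. The payoff is $s\,w(\tau)-f_i(t)$.

A mixture of rows determines a probability vector $\pi$ over ramps and a point $r_i$ of each polytope. Its payoff against column $\tau$ is $s\,\pi^Tr(\tau)-\pi^Tf(t)$. By (13), this is nonnegative for some $\tau$.

Von Neumann's minimax theorem therefore gives a distribution $\nu^t$ over columns whose payoff is nonnegative against every row. Put $\mu_j^t:=s\,\nu^t(t-j)$ for $j\in[-d:t]$, and $\mu^t_j:=0$ for $j>t$. This kernel has mass $s$, and

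$$f_i(t)\le\sum_j\mu_j^t\,r(t-j)\qquad\text{for all }i\text{ and all }r\in\mathcal R(t;\lambda_i).$$

If $r\in\mathcal R(t;\lambda^p)$, its delay by $h$ steps belongs to $\mathcal R(t+h;\lambda_{(p,h)})$. Consequently,

$$f_{(p,h)}(t+h)\le\kappa^s_{\mu^{t+h}}(t;\lambda^p)\qquad\text{for all }t\ge0. \tag{14}$$

*Step 4: averaging over time.* Fix $p=(\lambda^p,t_1,t_2)\in\mathcal P$. Safety of the base scenario, Lemma 2 and (14) give, for each $h$,

$$\sum_{t=t_1}^{t_2}\lambda^p(t)-B\le\sum_{t=t_1}^{t_2+D}\kappa^s_{\mu^{t+h}}(t;\lambda^p).$$

Let $\bar\mu^t:=H^{-1}\sum_{h=0}^{H-1}\mu^{t+h}$. Averaging over $h$ and using concavity, we may replace $\mu^{t+h}$ by $\bar\mu^t$ on the right.

For $t\le L$, we have $\|\bar\mu^t-\bar\mu^0\|_1\le2sL/H$. The Lipschitz bound then yields

$$\Delta_p^s(\bar\mu^0)\le\frac{2s\bar rL(L+1)}{H}<\delta.$$

This holds for every $p\in\mathcal P$ and contradicts (10). ∎

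### 8.4 Proof of Theorem 2

**Part (a).** Let $\mu$ be $1+\varepsilon$ times the sum of the uniform distributions on $[0:W_\ell-1]$, $\ell\in[k]$. Its mass is $(1+\varepsilon)k$. By (8), the law (9) satisfies $u\le\kappa_\mu$. In view of Lemma 1, both claims follow once we show that (9) serves, within $(B,0)$, every demand that has a schedule.

Put $m:=\lceil\Gamma^{1/k}\rceil$ and $\theta:=(1+1/\varepsilon)b$. If $A(t;W_\ell)\ge\theta$, then $(1+\varepsilon)(A(t;W_\ell)-b)\ge A(t;W_\ell)$. The contribution of index $\ell$ to (9) is then at least $A(t;W_\ell)/W_\ell$. For $\ell=k$, this bound also holds when $A(t;W_k)<\theta$, because $(1+\varepsilon)\underline rW_k\ge\theta$.

Call a time *$\ell$-dense* if every window of $W_\ell$ consecutive steps containing it has at least $\theta$ arrivals. The *level* of a time is the smallest $\ell\in[k-1]$ for which it is $\ell$-dense, or $k$ if there is none. Levels depend on future arrivals, but are used only in the analysis.

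Let $\lambda^\ell$ be the part of $\lambda$ that arrives at times of level $\ell$, and set

$$z_\ell(t):=\frac1{W_\ell}\sum_{j=0}^{W_\ell-1}\lambda^\ell(t-j).$$

If $\ell<k$ and $z_\ell(t)>0$, the window ending at $t$ contains an $\ell$-dense time, so $A(t;W_\ell)\ge\theta$. It follows that $u\ge\sum_\ell z_\ell$.

The backlog $q_\ell(t):=\sum_{\tau\le t}(\lambda^\ell(\tau)-z_\ell(\tau))$ is nonnegative. It is at most the number of level-$\ell$ arrivals in the last $W_\ell$ steps. Since $b\ge\bar r$, we get

$$q_1(t)\le b+\bar rW_1\le b+m\theta\le2m\theta.$$

For $\ell\ge2$, split the last $W_\ell$ steps into $m$ intervals of length $W_{\ell-1}$, and consider one of them. Each of its times of level $\ell$ lies in a window of length $W_{\ell-1}$ with fewer than $\theta$ arrivals. Every such window contains an endpoint of the interval. For each endpoint, keep the window that reaches farthest into the interval. These windows, at most two in number, cover all its times of level $\ell$. Hence $q_\ell(t)\le2m\theta$.

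Finally,

$$\sum_{t=t_1}^{t_2}\big(\lambda(t)-u(t)\big)\le\sum_{\ell=1}^k\big(q_\ell(t_2)-q_\ell(t_1-1)\big)\le2km\theta\le B.$$

**Part (b).** The case $\varepsilon=1$ is trivial. Otherwise, note that Set-Avg with an optimal kernel is safe at load $\rho^*$ and uses no downstream information. The claim follows from Theorem 3(a), which is proved independently in Section 8.7.

**Part (c).** The upper bound is part (a) with $k=1$ and $\varepsilon=8\Gamma/S$.

For the lower bound, let $\mu$ be admissible with mass $s$. We may assume that $s\le2$. Put $T:=\lceil4B/\bar r\rceil\le5B/\bar r$. For the constant demand $\bar r$ and $t<T$, we have $\kappa_\mu(t;\lambda)\le s\underline r+\bar r\sum_{j<T}\mu_j$. Admissibility on $[0:T-1]$ gives

$$\sum_{j<T}\mu_j\ge1-\frac14-\frac s\Gamma\ge\frac12.$$

Let $n:=\lfloor b/\underline r\rfloor$, so that $\Gamma b/(2\bar r)\le n\le T$. Let $Z$ consist of the $n$ lags in $[0:T-1]$ with the largest weights. Their total weight satisfies $\mu(Z)\ge n/(2T)\ge\Gamma/(20S)$.

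Now take the constant demand $2\underline r$ and any $t\ge T$. Consider the sequence that equals $\underline r$ at negative times and on $t-Z$, and equals $2\underline r$ elsewhere. It is a schedule because $n\underline r\le b$. Hence $\kappa_\mu(t;\lambda)\le(2s-\mu(Z))\underline r$ for all $t\ge T$. Admissibility forces $2s-\mu(Z)\ge2$, which gives $s\ge1+\Gamma/(40S)$.

**Part (d).** Put $c:=\Gamma^{1/k}$.

*Lower bound.* Let $b$ vehicles arrive at each of the times $\tau_0=0$ and $\tau_j=\tau_{j-1}+\lceil b/(c^j\underline r)\rceil$, $j\in[k]$. A schedule is given by the rate $c^j\underline r$ on $[\tau_{j-1}+1:\tau_j]$ and $\underline r$ elsewhere.

For $t\in[\tau_{j-1}:\tau_j-1]$, replacing this schedule by $\underline r$ after time $\tau_{j-1}$ gives an element of $\mathcal R(t;\lambda)$ that is bounded by $c^{j-1}\underline r$. The interval has at most $2b/(c^j\underline r)$ steps. Thus $\kappa_\mu$ sums to at most $2|\mu|b/c$ over it.

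At time $\tau_k$, we have $\kappa_\mu\le|\mu|\bar r\le|\mu|b/c$. Admissibility on $[0:\tau_k]$ therefore requires $(k+1)b\le B+(2k+1)|\mu|b/c$, which is the stated bound.

*Upper bound.* Let $\bar W:=\lceil2kb/\underline r\rceil$, and take $\mu_j:=2c/(j+1)$ for $0\le j<\bar W$ and $\mu_j:=0$ otherwise. The mass is at most $2c(1+\ln\bar W)$. By (8), the rate $u=\kappa_\mu$ satisfies

$$u(t)\ge2c\max\left\{\frac{A(t;W)-b}{W},\ \underline r\right\}\qquad\text{for all }W\in[\bar W]. \tag{15}$$

Let $q(t)$ be the queue after step $t$, with $q(-1)=0$. We prove by induction on $t$ that $q(t)\le kb$ and that, for $j\in[k]$,

$$q(t)>(j-1)b\quad\Longrightarrow\quad f(t)=u(t)\ge c^j\underline r. \tag{16}$$

Assume both claims before time $t$. For $j=1$, (16) follows from (15). Suppose that (16) holds at time $t$ for some $j$, and that $q(t)>jb$. Let $W\ge1$ be the smallest integer with $q(t-W)\le(j-1)b$. Each of the last $W$ releases is at least $c^j\underline r$, so

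$$A(t;W)>b+Wc^j\underline r.$$

There are three cases.

- If $j<k$ and $W\le\bar W$, then (15) gives (16) for $j+1$.
- If $j<k$ and $W>\bar W$, then $q(t-\bar W)\le kb$ gives $A(t;\bar W)-b\ge\bar Wc^j\underline r-kb\ge\bar Wc^j\underline r/2$. Again (15) gives (16) for $j+1$.
- If $j=k$, then $A(t;W)>b+W\bar r$. This is impossible for a demand with a schedule, so $q(t)\le kb$.

This completes the induction. Since $kb\le B$, Lemma 2 shows that $\mu$ is admissible. ∎

### 8.5 Proof of Corollary 1

Let $K:=\lceil1/\gamma\rceil$ and fix $\varepsilon\in(0,1)$. Since $\gamma>1/K$, Theorem 2(a) gives $s^*\le(1+\varepsilon)K$ for large $\Gamma$. If $K=1$, combine this with $s^*\ge1$. If $K\ge2$, then $\gamma(K-1)<1$, so Theorem 2(b) applies with $k=K-1$ for large $\Gamma$. Letting $\varepsilon\to0$ gives $s^*\to K$. ∎

### 8.6 Proof of Proposition 1

Take $\mu_j=1/(D+1)$ for $j\in[-d:D]$ and $\mu_j=0$ otherwise. By (3), $\kappa_\mu(t;\lambda)\ge A(t;D+1)/(D+1)$. The right side spreads each arrival over $D+1$ steps, so it serves $\lambda$ within $(0,D)$. This proves the lower bound on $\rho^*$. Safety of the moving average follows from Lemma 1.

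Conversely, let $\mu$ be admissible with mass $s$. Let $\bar r$ vehicles arrive at time zero and none afterwards. For every $\tau\in[0:d]$, the sequence that equals $\bar r$ at time $\tau$ and $\underline r$ elsewhere is a schedule. Thus

$$\kappa_\mu(t;\lambda)\le s\underline r+\bar re_t,\qquad e_t:=\min_{j\in[t-d:t]}\mu_j.$$

Admissibility gives $\sum_{t=0}^De_t\ge1-s(D+1)/\Gamma$.

Let $t^*$ maximize $e_t$ over $[0:D]$. We use $\mu_{t-d}\ge e_t$ for $t<t^*$, $\mu_t\ge e_t$ for $t>t^*$, and $\mu_j\ge e_{t^*}$ for $j\in[t^*-d:t^*]$. These lags are distinct, so

$$s\ge\sum_{t=0}^De_t+d\,e_{t^*}\ge\frac{D+d+1}{D+1}\Big(1-\frac{s(D+1)}\Gamma\Big).$$

Solving for $1/s$ gives the upper bound. ∎

### 8.7 Proof of Theorem 3

Put $m:=\lceil2S/\varepsilon\rceil$ and $n:=\lfloor b/\bar r\rfloor\ge b/(2\bar r)$. Both stretches have $I\le(k+1)m^k\le\varepsilon\Gamma$ cells, unit speeds, and turning ratios $\beta:=(1-\varepsilon)^{1/I}$.

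We refer to time $\sigma+i$ at cell or ramp $i$ as *slot* $\sigma$. In free flow,

$$g_j(\sigma+j)=\sum_{i\le j}\beta^{j-i}f_i(\sigma+i), \tag{17}$$

and all coefficients lie in $[1-\varepsilon,1]$.

For $\ell\in[0:k]$, partition the slots $[0:nm^{k+1}-1]$ into consecutive *level-$\ell$ blocks* of length $nm^{\ell+1}$. A *level-$\ell$ group* is a set of $m^\ell$ consecutive ramps. It is *active* on a level-$\ell$ block if each of its ramps receives $\bar r/m^\ell$ vehicles in every slot of that block, and none otherwise. This rate lies in $[\underline r,\bar r]$. We use two observations.

**(O1)** Each ramp of an active group receives $\bar rnm\ge B/\varepsilon$ vehicles. On a safe trajectory, at most $B$ of them remain at the end of the block. The group therefore releases, on average, at least $(1-\varepsilon)\bar r$ vehicles per slot of its block.

**(O2)** Let one group of each level be active, on nested blocks $J_0\subset\dots\subset J_k$, and put $J_{-1}:=\emptyset$. Give each ramp of the level-$\ell$ group the rate $\bar r/m^\ell$ on $J_\ell\setminus J_{\ell-1}$, and $\underline r$ elsewhere. This is a schedule, because at most $n\bar r\le b$ vehicles arrive at that ramp during $J_{\ell-1}$. Give every ramp without demand the rate $\underline r$. In each slot, these rates sum to at most $\bar r+I\underline r\le(1+\varepsilon)\bar r$.

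**Part (a).** Place one group of each level on the stretch, with level $k$ upstream and level zero downstream. Set all capacities to $(1+\varepsilon)\bar r/\rho$. By (O2), every choice of nested blocks gives a demand of load at most $\rho$.

Suppose that the rule is safe for all these demands. By (1) and the information constraint, the releases of the groups of levels $\ell,\dots,k$ then depend only on $J_\ell,\dots,J_k$.

We choose the blocks in decreasing order of level, so that these groups together release at least $(k-\ell+1)(1-\varepsilon)\bar r$ vehicles per slot on average over $J_\ell$. For $\ell=k$, this is (O1). Given $J_\ell$, let $J_{\ell-1}$ be a sub-block on which their average release is largest. This choice does not change their releases. By (O1), the level-$(\ell-1)$ group adds at least $(1-\varepsilon)\bar r$ to the average over $J_{\ell-1}$.

Some slot of $J_0$ therefore has total release at least $(k+1)(1-\varepsilon)\bar r$. Free flow at the last cell and (17) give $(1-\varepsilon)^2(k+1)\le(1+\varepsilon)/\rho$. This contradicts the assumption on $\rho$.

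**Part (b).** Use a separate group for every block of every level, so that $I=(k+1)m^k$. Order the groups so that a group whose block ends later lies farther upstream, breaking ties arbitrarily. Put

$$C^-:=\frac{(1+\varepsilon)\bar r}{\rho},\qquad C^+:=\frac{(k+1+\varepsilon)\bar r}{\rho}.$$

In the base scenario, all groups are active and all capacities equal $C^+$. Schedule each ramp at its arrival rate during its block and at $\underline r$ otherwise. Each slot lies in at most $k+1$ blocks, so the load is at most $\rho$.

Suppose that a controller is safe at load $\rho$. In the base scenario, let $\Phi(\sigma)$ be the total release in slot $\sigma$ from the groups whose blocks contain $\sigma$. By (O1), the average of $\Phi$ over the level-$k$ block is at least $(k+1)(1-\varepsilon)\bar r$. The same bound therefore holds over some level-zero block $J_0$. Let $e$ be the last slot of $J_0$.

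The groups whose blocks end at or after $e$ occupy the cells $1,\dots,j^*$ for some $j^*$. Each of their blocks either contains $J_0$ or starts after $e$. Form a second scenario by deleting the demand of all groups whose blocks start after $e$, and lowering the capacity of cell $j^*$ to $C^-$.

In this scenario, use the schedules in (O2) for ramps $1,\dots,j^*$ and the base schedules for the other ramps. By (O2), condition (4) holds at cell $j^*$. It holds at the other cells because no scheduled rate has increased. Thus the second scenario also has load at most $\rho$.

Both trajectories are safe, and their arrivals agree through time $e$. As in Step 2 of Section 8.3, their releases agree through time $e$, and hence in all slots $\sigma\le e-I$. For such slots in $J_0$, free flow at cell $j^*$ in the second scenario gives $(1-\varepsilon)\Phi(\sigma)\le C^-$. For the remaining slots of $J_0$, of which there are at most $I$, free flow at the last cell in the base scenario gives $(1-\varepsilon)\Phi(\sigma)\le C^+$.

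The block $J_0$ has $nm\ge b/\bar r\ge k\Gamma$ slots, and $I\le\varepsilon\Gamma$. Averaging over $J_0$ gives

$$(1-\varepsilon)^2(k+1)\le\frac1\rho\Big(1+\varepsilon+\frac{kI}{nm}\Big)\le\frac{1+2\varepsilon}{\rho},$$

which contradicts the assumption on $\rho$. ∎
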